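# Check Degrees and the Gap to Erasure Capacity for Non-binary LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which check degrees a non-binary low-density parity-check (LDPC) ensemble needs in order to come within a gap $\delta$ of the capacity of the binary erasure channel under belief propagation. The alphabet size $2^m$ is fixed, and the edge labels are uniform over the nonzero field elements or the general linear group. For binary codes, regular checks of degree $O(\ln(1/\delta))$ suffice. We show that for every $m\ge2$ regular checks stay bounded away from capacity, and that the largest check degree must grow at least as a power of $1/\delta$. Over GF(4) we find its optimal order at every erasure probability in $(0,1)$: it is $\delta^{-\gamma}\ln(1/\delta)$ with $\gamma=1-\log_32\approx0.369$. For $m\ge3$ we prove that capacity is achievable, but we do not match the lower bound.

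# 1 Introduction

For binary LDPC codes on the *binary erasure channel* (BEC), the cost of approaching capacity is well understood. The Tornado sequence [7] reaches a gap $\delta$ with Poisson check degrees, and the right-regular sequence [11] does so with a single check degree. In both cases the check degrees are of order $\ln(1/\delta)$, which is optimal [9]. All the irregularity can be left to the variable nodes.

Non-binary alphabets were shown to be useful on binary channels by Davey and MacKay [3]. Rathi and Urbanke [8] derived density evolution for the ensembles $\mathrm{EGF}(\lambda,\rho,m)$ and $\mathrm{EGL}(\lambda,\rho,m)$, in which the $m$ bits of each symbol are sent over the BEC and the messages are subspaces. They fixed the degrees and let $m$ grow. Savin [10] extended the analysis to non-uniform labels, and Andriyanova and Graell i Amat [1] studied spatial coupling.

Let us instead fix $m\ge2$ and choose the degrees. *Is there a non-binary Tornado sequence, and what must its check nodes look like?* We are not aware of an earlier answer.

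The channel only erases, so one might expect the binary picture to persist. It does not, because two distinct lines span a plane that contains a third line. This makes the check node update convex near the desired fixed point, whereas matching it to the variable nodes requires concavity. The defect of each check degree has to be compensated by checks of still larger degree, and this forces a power-law tail. We prove the following for uniform labels and any fixed erasure probability in $(0,1)$.

- For every $m\ge2$, the largest check degree is $\Omega(\delta^{-\gamma_m}\ln(1/\delta))$ for an explicit $\gamma_m\in(1/3,1/2)$ (Theorem 4.4).
- For $m=2$ this order is attained, with $\gamma_2=1-\log_32$. The construction has the Tornado variable degrees and average check degree $O(\ln(1/\delta))$ (Theorem 5.2).
- For every $m$, capacity is achievable (Theorem 5.3).

The closest earlier work is that of Kudekar and Urbanke [5] on binary ensembles. It builds on Mergen's proof, described there, that uncoupled ensembles achieve capacity on all binary memoryless symmetric channels. They show that the largest check degree is $\Omega(\delta^{-2/3}\ln(1/\delta))$ on non-erasure channels, where the optimal power remains open. They also show that this is the optimal order on the BEC if degree-two variables are forbidden.

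We use subspace versions of three tools found in [5]: an area bound along the decoding trajectory, densities that one iteration reproduces up to a factor, and a sliding comparison. The main new ingredients are the identity that determines $\gamma_m$ and an exact solution, with nonnegative coefficients, of the two-dimensional matching problem over GF(4).

Section 2 fixes notation and Section 3 gives the area bound. Section 4 proves the lower bound, and Section 5 contains the constructions. Open questions are collected in Section 6.

# 2 Preliminaries

Let $\mathcal S=\mathrm{GF}_2^m$ and $q=2^m$, and fix the erasure probability $\epsilon\in(0,1)$. Edge labels are independent and uniform on a subgroup of $\mathrm{GL}_2^m$ that is transitive on nonzero vectors. This covers $\mathrm{EGL}(\lambda,\rho,m)$, and it covers $\mathrm{EGF}(\lambda,\rho,m)$ in any basis of the field. The letters $c,C$ denote positive constants that depend only on $m$ and $\epsilon$ and may change from line to line.

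The edge degree distributions $\lambda(x)=\sum_l\lambda_lx^{l-1}$ and $\rho(x)=\sum_d\rho_dx^{d-1}$ are polynomials. As in the Tornado sequence, checks of degree one are allowed. We write $D$ for the largest check degree, $\bar d=1/\int_0^1\rho$ for the average check degree, and $\sigma=\rho'(1)$. Jensen's inequality gives $\bar d\le\sigma+1\le D$. If $r$ is the design rate, the *gap* is

$$\delta=1-\frac{\epsilon}{1-r}=1-\epsilon\,\frac{\int_0^1\lambda}{\int_0^1\rho}.$$

When $\delta$ is small, it has the same order as $1-\epsilon-r$.

Under the all-zero codeword assumption, belief propagation messages are subspaces of $\mathcal S$. Check nodes add them and variable nodes intersect them [8, 10]. A *density* is a probability distribution on subspaces that is invariant under the label group. The channel density $\mathsf c$ is the law of the span of the erased coordinates after a uniform label has been applied. The point masses at $0$ and $\mathcal S$ are $\Delta_0$ and $\Delta_{\mathcal S}$.

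For independent $U\sim\mathsf x$ and $W\sim\mathsf y$, let $\mathsf x\boxplus\mathsf y$ and $\mathsf x\boxdot\mathsf y$ be the laws of $U+W$ and $U\cap W$. Density evolution is $\mathsf x^{(j+1)}=\mathsf V(\mathsf C(\mathsf x^{(j)}))$, where

$$\mathsf C(\mathsf x)=\sum_d\rho_d\,\mathsf x^{\boxplus(d-1)},\qquad \mathsf V(\mathsf y)=\sum_l\lambda_l\,\mathsf c\boxdot\mathsf y^{\boxdot(l-1)},\qquad \mathsf x^{(0)}=\Delta_{\mathcal S}.$$

Write $\mathsf x'\preceq\mathsf x$ if the two laws can be coupled so that $U'\subseteq U$. Both maps preserve this order, so $\mathsf x^{(j)}$ decreases to a fixed point. Starting from $\mathsf c$ gives the same limit. The pair $(\lambda,\rho)$ *succeeds* if the limit is $\Delta_0$. Success requires $\lambda(0)=0$, and it is preserved when check degrees are lowered.

For $U\sim\mathsf x$, a subspace $A$ and a fixed nonzero vector $\omega$, put

$$\mathsf x[A]=\mathrm P(A\subseteq U),\qquad u(\mathsf x)=\mathrm P(\omega\in U),\qquad p(\mathsf x)=\mathrm P(U\ne0).$$

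By transitivity, $u(\mathsf x)=\mathrm E[|U|-1]/(q-1)$. Hence $u\le p\le(q-1)u$. We have

$$\mathsf V(\mathsf y)[A]=\mathsf c[A]\,\lambda(\mathsf y[A]),\qquad p(\mathsf C(\mathsf x))=1-\rho(1-p(\mathsf x)).\tag{1}$$

Finally, set

$$\bar\epsilon=u(\mathsf c)=\frac{(1+\epsilon)^m-1}{q-1},\qquad \eta=\max_{\dim A=2}\frac{\mathsf c[A]}{\bar\epsilon}\quad(m\ge2).$$

Since $\mathsf c$ gives positive mass to every line, $\eta<1$.

# 3 Area Bound

Call the polygon through $\mathsf x^{(0)},\mathsf x^{(1)},\dots$ the *trajectory*. A density $\mathsf x$ on the segment between $\mathsf x^{(j+1)}$ and $\mathsf x^{(j)}$ satisfies $\mathsf V(\mathsf C(\mathsf x))\preceq\mathsf x^{(j+1)}\preceq\mathsf x$. So the *margin*

$$M(\mathsf x)=u(\mathsf x)-\bar\epsilon\,\lambda\big(u(\mathsf C(\mathsf x))\big)$$

is nonnegative on the trajectory. The next lemma is a form of the area theorem [2]. Its proof uses a potential as in [1, 6], in the manner of [5, Lemma 1].

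**Lemma 3.1 (Area Bound)** *Suppose that $(\lambda,\rho)$ succeeds. Let $\varphi\ge0$ be piecewise continuous, with $M(\mathsf x)\ge\varphi(p(\mathsf x))$ on the trajectory. Then*

$$\frac{m\delta}{\bar d}\ge\int_0^1\varphi(p)\rho'(1-p)\,dp+(1-\bar\epsilon)\rho(0).\tag{2}$$

*Moreover,*

$$m(q-1)\delta\ge(1-\epsilon)^{m\bar d},\qquad\text{and hence}\qquad \bar d\ge c\ln(1/\delta).\tag{3}$$

*Proof.* Put $\dim\mathsf x=\mathrm E\dim U$ and $\langle\mathsf x,\mathsf y\rangle=\mathrm E\dim(U\cap W)$, extended linearly in each argument to signed measures. We first show that

$$\langle\mathsf x-\mathsf x',\mathsf y-\mathsf y'\rangle\ge\big(u(\mathsf x)-u(\mathsf x')\big)\big(p(\mathsf y)-p(\mathsf y')\big)\quad\text{if }\mathsf x'\preceq\mathsf x,\ \mathsf y'\preceq\mathsf y.\tag{4}$$

Take independent couplings $U'\subseteq U$ and $W'\subseteq W$. The left side is the expectation of

$$\dim\frac{U\cap W}{U'\cap W}-\dim\frac{U\cap W'}{U'\cap W'}.$$

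This is nonnegative, because the second quotient embeds in the first. On the event $W'=0\ne W$, it is at least the indicator that a chosen nonzero vector of $W$ lies in $U\setminus U'$. This proves (4).

Now define

$$P(\mathsf x,\mathsf y)=\langle\mathsf x,\mathsf y\rangle-\dim\mathsf x+\sum_d\frac{\rho_d}{d}\dim\mathsf x^{\boxplus d}-\sum_l\frac{\lambda_l}{l}\dim(\mathsf c\boxdot\mathsf y^{\boxdot l}).$$

Then $P(\Delta_0,\Delta_0)=0$ and $P(\Delta_{\mathcal S},\Delta_{\mathcal S})=m\delta/\bar d$. Along any smooth path of densities, the formula $\dim(U+W)=\dim U+\dim W-\dim(U\cap W)$ gives

$$dP=\langle d\mathsf x,\mathsf y-\mathsf C(\mathsf x)\rangle+\langle\mathsf x-\mathsf V(\mathsf y),d\mathsf y\rangle.$$

Follow the trajectory backwards with $\mathsf y=\mathsf C(\mathsf x)$. By (4), $dP\ge M(\mathsf x)\,dp(\mathsf y)$. By (1), this part of the path contributes at least the integral in (2). Then keep $\mathsf x=\Delta_{\mathcal S}$ and move $\mathsf y$ linearly to $\Delta_{\mathcal S}$. By (4), this contributes at least $(1-\bar\epsilon)\rho(0)$.

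For (3), let $b=(1-\epsilon)^m=1-p(\mathsf c)$. If $\mathsf x'\preceq\mathsf x$, then $(q-1)(u(\mathsf x)-u(\mathsf x'))\ge p(\mathsf x)-p(\mathsf x')$. Since $\mathsf V(\mathsf y)\preceq\mathsf c$, we may take $\varphi(p)=(p-1+b)_+/(q-1)$. Also $1-\bar\epsilon\ge b/(q-1)$. Integration by parts and Jensen's inequality give

$$m(q-1)\delta\ge\bar d\int_0^b\rho=\sum_d\frac{\bar d\rho_d}{d}\,b^d\ge b^{\bar d}.\qquad\square$$

# 4 Lower Bound on the Check Degrees

Throughout this section, $m\ge2$.

## 4.1 The Exponent

Let every nonzero vector of $\mathcal S$ arrive independently at rate one. Let $g(s)$ be the probability that $\omega$ lies in the span of the vectors that have arrived by time $s$. This function describes a check node whose inputs are lines. For $m=1$ it would be the concave function $1-e^{-s}$.

**Lemma 4.1 (Critical Exponent)** *We have $g(s)=s+\frac{q-3}{2}s^2+O(s^3)$. There is a unique $\theta=\theta_m\in(1,2)$ such that*

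$$\int_0^\infty\big(g(s)-s\big)s^{-1-\theta}\,ds=0.\tag{5}$$

*The function $K(t)=t^\theta\int_0^t(g(s)-s)s^{-1-\theta}ds$ satisfies, for all $t>0$,*

$$c\,t\min(1,t)\le K(t)\le C\,t\min(1,t).\tag{6}$$

*Proof.* The dimension of the span moves from $j$ to $j+1$ at rate $q-2^j$. Let $P_j(s)$ be the probability that it equals $j$ at time $s$. Differentiating $g=\sum_jP_j\,(2^j-1)/(q-1)$ gives

$$g'(s)-1=\sum_{j=1}^{m-1}\frac{(2^j-1)(q-1-2^j)}{q-1}P_j(s)-P_m(s).$$

The coefficients in the sum are positive. The expansion of $g$ follows because $P_1(s)=(q-1)s+O(s^2)$ and $P_j(s)=O(s^2)$ for $j\ge2$.

For $j<m$, the function $(q-2^j)P_j$ is the probability density of a sum of independent exponential variables. It is therefore log-concave. Let $Q_j(t)$ be the probability of passing from $j+1$ to $m$ within time $t$. Then

$$\frac{P_m(s)}{P_j(s)}=(q-2^j)\int_0^s\frac{P_j(s-t)}{P_j(s)}Q_j(t)\,dt,$$

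which increases strictly in $s$. Thus $(g'-1)/P_m$ decreases strictly. It follows that $g(s)-s$ is positive on an interval $(0,s_*)$ and negative on $(s_*,\infty)$.

Consequently, $s_*^\theta$ times the integral in (5) increases strictly in $\theta$. It is continuous, tends to $-\infty$ as $\theta\downarrow1$, and tends to $+\infty$ as $\theta\uparrow2$. This proves existence and uniqueness.

The single sign change and (5) give $K>0$. Furthermore, $K(t)/t^2$ has a positive limit at zero, and (5) implies $K(t)/t\to1/(\theta-1)$ at infinity. This proves (6). $\square$

We define $\gamma_m=1/(1+\theta_m)$. By inclusion–exclusion, $1-g(s)=\sum_jb_je^{-a_js}$ with $\sum b_j=\sum b_ja_j=1$. Thus $s-g(s)=\sum_jb_j(e^{-a_js}-1+a_js)$, and rescaling each term turns (5) into $\sum_jb_ja_j^\theta=0$. Table 1 gives the first two cases.

| $m$ | $1-g(s)$ | $\theta_m$ | $\gamma_m$ |
|---|---|---|---|
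| 2 | $2e^{-2s}-e^{-3s}$ | $\ln2/\ln(3/2)\approx1.71$ | $1-\log_32\approx0.369$ |
| 3 | $4e^{-4s}-6e^{-6s}+3e^{-7s}$ | $\approx1.37$ | $\approx0.42$ |

***Table 1:*** *The exponents for alphabets of size 4 and 8.*

## 4.2 Density Evolution Near the Desired Fixed Point

Assume $\lambda(0)=0$ and $\sigma>0$. Then $\lambda(y)/y$ is nondecreasing. Let $n$ be a random variable with generating function $\rho$, so that $\mathrm En=\sigma$, and put

$$\nu(u)=\frac1\sigma\,\mathrm E\big[n\min(1,nu)\big].$$

The function $\nu$ is continuous and nondecreasing, and it is linear on $[0,1/D]$. Applying Jensen's inequality to $n^2u/(1+nu)$, we get

$$\frac{\sigma u}{1+\sigma u}\le\nu(u)\le Du.\tag{7}$$

For any density $\mathsf x$ with $u(\mathsf x)=u$, and any subspace $A\neq0$,

$$\mathsf C(\mathsf x)[A]\le\sigma\,\mathsf x[A]+C\sigma u\,\nu(u),\qquad |u(\mathsf C(\mathsf x))-\sigma u|\le C\sigma u\,\nu(u).\tag{8}$$

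Indeed, a sum of $n$ inputs contains $A$ only if one input contains $A$ or at least two inputs are nonzero. The latter event has probability at most $Cnu\min(1,nu)$. In the other direction, the sum contains $\omega$ with probability at least $1-(1-u)^n\ge nu-nu\min(1,nu)$.

For $0<u\le1/q$, let $\mathsf x_u^\circ$ give mass $u$ to each line and the remaining mass to $0$. The next lemma shows that this simple density accounts for the leading nonlinear term.

**Lemma 4.2 (Reduction to Lines)** *For each $0<u\le1/q$ there is a density $\mathsf x$ with $u(\mathsf x)=u$ such that, writing $y=u(\mathsf C(\mathsf x))$ and $\mu=\bar\epsilon\lambda(y)/u$:*

1. *$\mathsf V(\mathsf C(\mathsf x))=\mu\mathsf x$ on nonzero subspaces. If $(\lambda,\rho)$ succeeds, then $\mu<1$.*

2. *If $\nu(u)\le\nu_0$, where $\nu_0\in(0,1/2]$ depends only on $m$ and $\epsilon$, then $y\ge\sigma u/2$ and*

$$|y-u(\mathsf C(\mathsf x_u^\circ))|\le C\sigma u\,\nu(u)^2,\qquad |y-\mathrm E\,g(nu)|\le C\sigma u\big(\nu(u)^2+u\big).\tag{9}$$

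*Proof.* Consider the invariant nonnegative measures on nonzero subspaces that give mass $u$ to $\{U:\omega\in U\}$. They form a compact convex set. Each has total mass at most $(q-1)u<1$, so it defines a density. Applying $\mathsf V\circ\mathsf C$, discarding the mass at $0$ and dividing by $\mu>0$ maps this set continuously into itself. Brouwer's theorem provides $\mathsf x$.

If $\mu\ge1$, then $\mathsf x\preceq\mathsf V(\mathsf C(\mathsf x))$. All iterates then dominate $\mathsf x$, so decoding fails.

For the second part, let $A$ be a plane and write $\nu=\nu(u)$. For small $\nu_0$, (8) gives $y\ge\sigma u/2$. By (1), (8) and the monotonicity of $\lambda(y)/y$,

$$\frac{\mathsf x[A]}u\le\eta\,\frac{\mathsf C(\mathsf x)[A]}{y}\le\eta\,\frac{\mathsf x[A]/u+C\nu}{1-C\nu}.$$

Since $\eta<1$, this yields $\mathsf x[A]\le Cu\nu$ if $\nu_0$ is small enough. Hence $\mathsf x-\mathsf x_u^\circ$ has total variation at most $Cu\nu$.

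Replace the $n$ inputs of a check by samples of $\mathsf x^\circ_u$, one at a time. When all other inputs are zero, a replacement does not change the probability that the sum contains $\omega$. Each replacement therefore changes this probability by at most $Cu\nu\min(1,nu)$. Summing and averaging gives the first bound in (9).

For the second bound, the span at time $nu$ in the definition of $g$ is a sum of $n$ independent copies of the span at time $u$. The law of each copy is within $Cu^2$ of $\mathsf x_u^\circ$ in total variation. $\square$

As a first consequence, the stability condition of [8] is not tight once some check has degree at least three.

**Corollary 4.3 (Stability Is Not Tight)** *Let $m\ge2$ and $\rho''(1)>0$. If $\lambda'(0)\rho'(1)\bar\epsilon=1$ at some $\epsilon\in(0,1)$, then the threshold is strictly less than $\epsilon$.*

*Proof.* We may assume $\lambda(0)=0$. Exactly $3q-5$ ordered pairs of nonzero vectors have $\omega$ in their span. Counting the cases of one and two nonzero inputs, and using (9), gives

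$$y=\sigma u+\tfrac12(q-3)\rho''(1)u^2+O(u^3).$$

Hence $\mu>1$ for small $u$. Replacing $\epsilon$ by $\epsilon'<\epsilon$ multiplies each mass of $\mathsf c$ by at least $(\epsilon'/\epsilon)^m$. So $\mathsf x\preceq\mathsf V(\mathsf C(\mathsf x))$ still holds when $\epsilon'$ is close to $\epsilon$. $\square$

For example, the $(2,3)$-regular ensemble meets its stability bound $1/2$ when $m=1$. For $m=2$ the bound is $0.5811$, while the threshold reported in [8] is $0.5775$.

## 4.3 The Power-Law Tail

**Theorem 4.4 (Lower Bound)** *Let $m\ge2$ and $\epsilon\in(0,1)$. Suppose that $(\lambda,\rho)$ succeeds and has gap $\delta$. For every integer $T\ge\bar d$,*

$$\delta+\frac{\bar d}{T}\sum_{d>T}\rho_d\ \ge\ c\Big(\frac{\bar d}{T}\Big)^{1+\theta_m}.\tag{10}$$

*In particular,*

$$D\ge c\,\bar d\,\delta^{-\gamma_m}\ge c\,\delta^{-\gamma_m}\ln(1/\delta),$$

*and every successful check-regular pair has $\delta\ge c$.*

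*Proof.* We first treat $T=D$. If $\sigma$ is bounded by a constant, the claim follows from (3). We may thus assume that $\sigma$ exceeds any required constant.

Let $u_1$ be the first point at which $\nu=\nu_0$. Put $u_0=s/D$ for a small constant $s\le\nu_0$. By (7), $u_0\le u_1\le1/\sigma\le 1/q$, and

$$u\le2\nu(u)/\sigma\qquad(u\le u_1).\tag{11}$$

Let $\Lambda(y)=\bar\epsilon\lambda(y)/y$, and define $k>-1$ by

$$\sigma\Lambda(\sigma u_0/2)=\frac1{1+k}.$$

Thus $k$ measures the slack in the stability condition at scale $1/D$. We bound $k$ from below and then convert it into area.

*Step 1: the slack is positive.* For $u\in[u_0,u_1]$, the density of Lemma 4.2 satisfies $y\Lambda(y)<u$ and $y\ge\sigma u_0/2$. Hence $y\le(1+k)\sigma u$. By (9), there is a constant $C_1$ with

$$\frac{\mathrm E[g(nu)-nu]}{\sigma u}\le k+C_1\nu(u)^2+C_1u.\tag{12}$$

If $s$ is small, then $g(t)-t\ge t^2/4$ on $[0,s]$. At $u=u_0$ the left side of (12) is therefore at least $\nu(u_0)/4$. Using $\nu(u_0)\le s$ and (11), we obtain, for small $s$ and large $\sigma$,

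$$k\ge\nu(u_0)/8.\tag{13}$$

*Step 2: the slack is at least $c(\sigma/D)^{\theta-1}$.* Put $w(u)=\mathrm E K(nu)/(\sigma u)$, with $K(0)=0$. By (6), $c\nu\le w\le C\nu$. Since $tK'(t)=\theta K(t)+g(t)-t$, inequality (12) gives

$$uw'(u)\le(\theta-1)w(u)+k+Cw(u)^2+C_1u\qquad(u_0\le u\le u_1).$$

Define

$$h(u)=w(u)+\frac{k}{\theta-1}-\frac{C_1u}{2-\theta}.$$

For large $\sigma$, (11) gives $h\ge w/2>0$. Hence $uh'\le(\theta-1)h(1+C_2h)$ for a constant $C_2$. Equivalently, $u^{1-\theta}h/(1+C_2h)$ is nonincreasing on $[u_0,u_1]$. Now $h(u_1)\ge c$, while $h(u_0)\le Ck$ by (13). Therefore

$$k\ge c(u_0/u_1)^{\theta-1}\ge c(\sigma/D)^{\theta-1}.\tag{14}$$

*Step 3: slack costs area.* Let $\mathsf x$ be any density with $p=p(\mathsf x)\le s'u_0$, where $s'\le1/4$ is another small constant. Write $u=u(\mathsf x)$ and $y=u(\mathsf C(\mathsf x))$. By the linearity of $\nu$ and (13),

$$\nu(u)\le s'\nu(u_0)\le s'\min(1,8k).$$

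For small $s'$, (8) gives $y\le\sigma u\min(2,1+k/2)$. In particular $y\le\sigma u_0/2$, so

$$M(\mathsf x)\ge u-\frac{y}{\sigma(1+k)}\ge\frac{ku}{2(1+k)}\ge c\,p\min(1,k).$$

On this range, $\rho'(1-p)\ge\sigma(1-Dp)\ge\sigma/2$. Lemma 3.1 and (14) yield

$$\frac{\delta}{\bar d}\ge\frac{c\sigma}{D^2}\Big(\frac\sigma D\Big)^{\theta-1}.$$

Since $\sigma\ge\bar d/2$, this proves (10) for $T=D$.

*Step 4: general $T$.* Lower all check degrees above $T$ to $T$. The new pair succeeds, and $\int_0^1\rho$ increases by at most $T^{-1}\sum_{d>T}\rho_d$. The new average degree is thus at least $\bar d/2$, and the new gap is at most the left side of (10). Apply the case already proved.

The remaining assertions follow from (10) with $T=D$, together with (3). $\square$

So a fraction at least $c(\bar d/T)^{\theta_m}$ of the edges must meet checks of degree above $T$, for all $T$ between $\bar d$ and a small multiple of $\bar d\delta^{-\gamma_m}$. Truncated Poisson check degrees are therefore bounded away from capacity as well.

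# 5 Capacity-Achieving Ensembles

## 5.1 A Tornado Sequence over GF(4)

Let $m=2$. Then

$$\bar\epsilon=\frac{\epsilon(2+\epsilon)}3,\qquad\eta=\frac{3\epsilon}{2+\epsilon},\qquad(3/2)^\theta=2.$$

We keep the Tornado variable profile $-\ln(1-y)$ and look for a check profile $\rho(x)=\Phi(\alpha(1-x))$ for which density evolution has a whole curve of fixed points. The difficulty is to make the coefficients of $\rho$ nonnegative. This holds if $\Phi$ is a Laplace transform.

**Lemma 5.1 (Exact Matching)** *Let $\eta\in(0,1)$. There are a probability measure $\pi$ on $[1/2,\infty)$ with mean at most one and Laplace transform $\Phi$, and smooth functions $u,v,b$ of $a>0$, such that*

$$\begin{aligned}a&=2u-\eta v,& e^{-u}&=2\Phi(a)-\Phi(b),\\ b&=3u-2\eta v,\qquad& e^{-v}&=3\Phi(a)-2\Phi(b).\end{aligned}\tag{15}$$

*Moreover, $0<v<u<a<b<3a/2$, we have $v\to\infty$ as $a\to\infty$, and*

$$\int_0^\infty\Phi=\frac{3-\eta}2,\qquad \pi([t,\infty))\le Ct^{-\theta}.\tag{16}$$

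*Proof.* Put $\beta=1/(2-\eta)$ and $\kappa=\eta\beta=2\beta-1\in(0,1)$. Let $\mathcal L$ be the set of Laplace transforms $\Phi$ of probability measures on $[\beta,\infty)$ that satisfy $\Phi(t)\ge e^{-t}$ for $t\ge0$. Every such measure has mean at most one. Every $\Phi\in\mathcal L$ is 1-Lipschitz, strictly convex, and at most $e^{-\beta t}$.

*Step 1: an operator on $\mathcal L$.* For $a>0$ and $z\in[0,1/3]$, define

$$\ell=\ln\frac{3(1-z)}2,\qquad u=\beta a-\kappa\ell,\qquad v=u-\ell,\qquad b=2a-u.$$

Then $b>0$, and the two linear equations in (15) hold identically. Given $\Phi\in\mathcal L$ with measure $\pi$, consider the equation $z=R(z)$, where

$$R(z)=\tfrac13e^u\Phi(b)=\int A_s(a)(1-z)^{-\kappa(1+s)}\,\pi(ds),$$

$$A_s(a)=\tfrac13\big(\tfrac23\big)^{\kappa(1+s)}e^{-((2-\beta)s-\beta)a}.$$

Note that $(2-\beta)s-\beta>0$ for $s\ge\beta$. The function $R$ is a power series with nonnegative coefficients, with $R(0)>0$ and $R(1/3)<1/3$. By convexity there is a unique root $z(a)\in(0,1/3)$, and $R'(z(a))<1$. So $z(a)$ is smooth.

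Evaluate $u$ and $b$ at this root, put $H(z)=(1-z)^\kappa(1+3z)$, and define

$$\mathcal T\Phi(a)=\frac{e^{-u}+\Phi(b)}2=\tfrac12\big(\tfrac32\big)^\kappa e^{-\beta a}H(z(a)).\tag{17}$$

The derivative

$$H'(z)=(1-z)^{\kappa-1}\big(3-\kappa-3(1+\kappa)z\big)$$

is positive on $[0,1/3]$. Hence $\mathcal T$ preserves the pointwise order, and $\mathcal T\Phi(a)\le e^{-\beta a}$. Since $u+b=2a$, we also have $\mathcal T\Phi(a)\ge(e^{-u}+e^{-b})/2\ge e^{-a}$.

*Step 2: $\mathcal T\Phi$ is a Laplace transform.* The formal solution of $Z(t)=tR(Z(t))$ has nonnegative coefficients. Monotone iteration from zero shows that $Z(1)=z(a)<1/3$. Since $H$ has radius of convergence one, the series of $H(Z(t))$ converges absolutely at $t=1$. Lagrange inversion gives

$$H(z(a))=1+\sum_{j\ge1}\frac1j[z^{j-1}]\,H'(z)R(z)^j=1+\sum_{j\ge1}\frac1j\int B_j\prod_{i=1}^jA_{s_i}(a)\,\pi(ds_i),\tag{18}$$

where

$$B_j=[z^{j-1}]\big(3-\kappa-3(1+\kappa)z\big)(1-z)^{-\tau},\qquad \tau=1-\kappa+\kappa\sum_{i=1}^j(1+s_i).$$

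We claim that $B_j\ge0$. This is clear for $j=1$. For $j\ge2$, comparing consecutive binomial coefficients shows that it is equivalent to

$$(3-\kappa)(\tau+j-2)\ge3(1+\kappa)(j-1).$$

Since $s_i\ge\beta=(1+\kappa)/2$, we have $\tau+j-2\ge(j-1)(1+\kappa)(1+\kappa/2)$. The claim now follows from

$$(3-\kappa)(1+\kappa/2)=3+\tfrac12\kappa(1-\kappa)\ge3.$$

The numbers $B_j$ do not depend on $a$, and each $A_s(a)$ is a decaying exponential in $a$. By (17) and (18), $\mathcal T\Phi$ is the Laplace transform of a nonnegative measure on $[\beta,\infty)$. The bounds of Step 1 show that its mass is one. Thus $\mathcal T\Phi\in\mathcal L$.

*Step 3: the fixed point.* The iterates of $\mathcal T$ starting from $e^{-t}$ increase and stay below $e^{-\beta t}$. By the continuity theorem for Laplace transforms [4, XIII.1], their limit $\Phi$ belongs to $\mathcal L$. The iterates are 1-Lipschitz and their roots $z(a)$ increase, so we may pass to the limit in $z=R(z)$ and (17). Thus $\mathcal T\Phi=\Phi$, which is the equation for $e^{-u}$ in (15). The equation for $e^{-v}$ follows from

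$$e^{-v}=\tfrac32(1-z)e^{-u}=\tfrac12\big(3e^{-u}-\Phi(b)\big).$$

Note that $b=3a/2-\eta v/2$. If $v\le0$, the Lipschitz bound and strict convexity would give

$$|v|\le e^{-v}-1\le3\Phi(a)-2\Phi(3a/2)-1+\eta|v|<\eta|v|,$$

which is impossible. So $v>0$. Since $\ell>0$, we get $v<u<a<b<3a/2$. Since $\ell$ is bounded, $v\to\infty$ with $a$.

*Step 4: area and tail.* By (15), $\Phi(a)=2e^{-u}-e^{-v}$ and $\Phi(b)=3e^{-u}-2e^{-v}$. Hence

$$3\Phi(a)\,da-\Phi(b)\,db=3e^{-u}\,du-\eta e^{-v}\,dv.$$

All four variables run from $0$ to $\infty$. Integration gives $2\int_0^\infty\Phi=3-\eta$.

Finally, $N(t)=\Phi(t)-1+t$ is nondecreasing and at most $t$. By (17),

$$2N(a)=N(b)+e^{-u}-1+u\le N(3a/2)+a^2/2.$$

As $(3/2)^\theta=2$, this says

$$\frac{N(a)}{a^\theta}\le\frac{N(3a/2)}{(3a/2)^\theta}+\frac{a^{2-\theta}}4.$$

Iterating until the argument is at least one gives $N(a)\le Ca^\theta$. Since the mean of $\pi$ is at most one,

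$$e^{-1}\pi([t,\infty))\le\int\big(e^{-s/t}-1+s/t\big)\pi(ds)\le N(1/t)\le Ct^{-\theta}.\qquad\square$$

**Theorem 5.2 (Optimal Check Degrees over GF(4))** *Let $m=2$ and $\epsilon\in(0,1)$. For every $\delta\in(0,1/2)$ there is a successful pair with gap at most $\delta$, variable degrees at most $C/\delta$, and*

$$\bar d\le C\ln(1/\delta),\qquad D\le C\,\delta^{-(1-\log_32)}\ln(1/\delta).$$

*The orders of both $\bar d$ and $D$ are optimal.*

*Proof.* Take $\pi$ and $\Phi$ from Lemma 5.1. For an integer $L\ge1$, put

$$h_L=\sum_{i=1}^L\frac1i,\qquad \lambda(y)=\frac1{h_L}\sum_{i=1}^L\frac{y^i}i,\qquad \alpha=\frac{h_L}{\bar\epsilon}.$$

The series $\Phi(\alpha(1-x))$ is the generating function of a Poisson variable with random mean $\alpha s$, where $s\sim\pi$. Obtain $\rho$ from it by lowering all check degrees above $D$ to $D$.

*Decoding succeeds for all $L$ and $D$.* For $m=2$, a density is determined by the two coordinates $(\alpha p(\mathsf x),\alpha\mathsf x[\mathcal S])$, and both are monotone under $\preceq$.

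For $B\ge X\ge0$, define a density $\mathsf y(B,X)$ as follows. Draw $s\sim\pi$ and a Poisson process of rate $s$ on $[0,\infty)$. Each point in $[0,X]$ contributes $\mathcal S$, and each point in $(X,B]$ contributes an independent uniform line. Add these subspaces. The resulting density is monotone in $B$ and $X$. If $\mathsf x$ has coordinates $(B,X)$, then $\mathsf C(\mathsf x)\preceq\mathsf y(B,X)$, with equality before the degrees are lowered.

Consider $\mathsf y=\mathsf y(b,\eta v)$ at a point of the curve (15). The sum is zero with probability $\Phi(b)$. It is contained in a given line with probability $\Phi((2b+\eta v)/3)=\Phi(a)$. By (15), it therefore contains $\omega$ with probability $1-e^{-u}$, and it equals $\mathcal S$ with probability $1-e^{-v}$.

By (1) and the identity $p(\mathsf x)=3u(\mathsf x)-2\mathsf x[\mathcal S]$, the coordinates of $\mathsf V(\mathsf y)$ are

$$\sum_{i=1}^L\frac{3(1-e^{-u})^i-2\eta(1-e^{-v})^i}{i}<b,\qquad \sum_{i=1}^L\frac{\eta(1-e^{-v})^i}i<\eta v.\tag{19}$$

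Here all terms are positive, and the infinite sums equal $3u-2\eta v=b$ and $\eta v$.

Suppose that density evolution has a fixed point with coordinates $(B,X)$ and $B>0$. The set of $a$ with $B\le b(a)$ and $X\le\eta v(a)$ is nonempty, closed and bounded away from zero. At its smallest element, monotonicity and (19) make both inequalities strict. By continuity they then hold for a smaller $a$, a contradiction. So $\Delta_0$ is the only fixed point.

*The gap.* By (16), $\int_0^\infty\Phi=3/(2+\epsilon)=\epsilon/\bar\epsilon$. Since $\alpha\ge1$, the edge mass moved by lowering the degrees is at most

$$\pi\big([D/(2\alpha),\infty)\big)+\mathrm P\big(\mathrm{Poisson}(D/2)\ge D\big)\le C(\alpha/D)^\theta.$$

Consequently,

$$\epsilon\int_0^1\lambda=\frac{\epsilon}{\alpha\bar\epsilon}\cdot\frac L{L+1},\qquad \int_0^1\rho\le\frac{\epsilon}{\alpha\bar\epsilon}+\frac CD\Big(\frac\alpha D\Big)^\theta.$$

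The gap is thus at most $1/(L+1)+C(\alpha/D)^{1+\theta}$. Take $L=\lceil2/\delta\rceil$ and $D=\lceil C'\alpha\delta^{-\gamma_2}\rceil$ with $C'$ large. Then the gap is at most $\delta$, and $\bar d\le\sigma+1\le\alpha+1\le C\ln(1/\delta)$. Optimality follows from (3) and Theorem 4.4. $\square$

To illustrate the construction, let $\eta=0$, which corresponds to the limit of high rate. Then (15) reduces to $2\Phi(2u)-\Phi(3u)=e^{-u}$. This is solved by the telescoping series

$$\Phi(t)=\sum_{j\ge0}2^{-j-1}\exp\big(-\tfrac12(3/2)^j\,t\big).$$

The checks form a ladder of Poisson classes. Each class has $3/2$ times the Poisson mean of the previous one and half as many edges.

## 5.2 Larger Alphabets

For general $m$ we spread the degrees over many scales. This idea comes from the binary constructions of Mergen and of Kudekar and Urbanke [5].

**Theorem 5.3 (Achievability)** *For every $m\ge1$ and $\epsilon\in(0,1)$, there are successful pairs with arbitrarily small gap.*

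*Proof.* Let $X$ and $Z$ be nonzero finite invariant measures, on nonzero and on proper subspaces respectively. Let $\Sigma_t$ be the sum of a Poisson family of subspaces with intensity $tX$. Let $I_t$ be the intersection of a sample of $\mathsf c$ with a Poisson family of intensity $tZ$. Define

$$\hat{\mathsf C}(X)=\int_0^\infty\mathrm{Law}(\Sigma_t)\,dt\ \text{ on proper subspaces},\qquad \hat{\mathsf V}(Z)=\int_0^\infty\mathrm{Law}(I_t)\,dt\ \text{ on nonzero subspaces}.$$

By transitivity, every nonzero vector enters $\Sigma_t$, and leaves $I_t$, at a positive rate. Both maps are therefore finite and continuous, and they are homogeneous of degree $-1$. Brouwer's theorem gives a probability measure $X$ such that $Z=\hat{\mathsf C}(X)$ satisfies $\hat{\mathsf V}(Z)=\mu X$ for some $\mu>0$.

To identify $\mu$, put

$$[X,Z]=\iint\big(\dim U-\dim(U\cap W)\big)X(dU)Z(dW).$$

Then $[X,\hat{\mathsf C}(X)]$ is the total expected increase of $\dim\Sigma_t$, which is $m$. Likewise, $[\hat{\mathsf V}(Z),Z]$ is the total expected decrease of $\dim I_t$, which is $m\epsilon$. Hence $\mu=\epsilon$.

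Fix $\xi\in(0,1)$. Choose $t_0$ so that $\int_0^{t_0}\mathrm{Law}(\Sigma_t)dt\ge\xi Z$ on proper subspaces. For large $A$, put $B=\lceil\epsilon A/\xi^2\rceil$ and

$$\rho(x)=\frac1A\int_0^Ae^{-t(1-x)}dt,\qquad\lambda(y)=\frac1B\sum_{j=0}^{B-1}y^{\max(j,J)}.$$

The integer $J$ will be chosen independently of $A$, and the check degrees will be capped at the end.

Call $\mathsf x$ *$t$-bounded* if $\mathsf x\preceq\tilde{\mathsf x}$ for a density with $\tilde{\mathsf x}\le tX$ on nonzero subspaces. This implies $p(\mathsf x)\le t$. The first iterate is $t$-bounded for some $t$, because $\hat{\mathsf V}(Z)$ is at least a positive multiple of $\mathsf c$ on nonzero subspaces.

Suppose that $\mathsf x$ is $t$-bounded and $At\ge t_0$. Then

$$\mathsf C(\mathsf x)\preceq\frac1{At}\int_0^{At}\mathrm{Law}(\Sigma_s)\,ds\preceq\mathsf y,$$

where $\mathsf y$ equals $\xi Z/(At)$ on proper subspaces and has its remaining mass at $\mathcal S$. Since $\int_0^\infty e^{-s}s^j/j!\,ds=1$, on nonzero subspaces we have

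$$\frac1B\sum_{j\ge0}\mathsf c\boxdot\mathsf y^{\boxdot j}=\frac1B\hat{\mathsf V}\Big(\frac{\xi Z}{At}\Big)=\frac{\epsilon At}{\xi B}X\le\xi tX.$$

Raising variable degrees only helps, so the next iterate is $\xi t$-bounded. Eventually $p=p(\mathsf x^{(j)})\le t_0/A$.

From then on, $1-\rho(1-p)\le\min(Ap,y_0)$, where $y_0=1-(1-e^{-t_0})/t_0<1$. The next value of $p$ is at most

$$\lambda\big(1-\rho(1-p)\big)\le\Big(J+\frac1{1-y_0}\Big)y_0^{J-1}\,\frac{p}{\epsilon}.$$

For large $J$ this is at most $p/2$, so decoding succeeds.

As $A\to\infty$, we have $\int_0^1\rho\sim(\ln A)/A$ and $\int_0^1\lambda\sim(\ln B)/B$. The gap therefore tends to $1-\xi^2$. Capping the check degrees at a sufficiently high level preserves success and changes the gap arbitrarily little. Now let $\xi\to1$. $\square$

# 6 Conclusion

The non-binary ensembles of [8] can achieve the capacity of the BEC at every fixed alphabet size, but only with heavy-tailed check degrees. Passing from GF(2) to GF(4) leaves the optimal order of the average check degree unchanged. It multiplies the optimal order of the largest check degree by $\delta^{-(1-\log_32)}$.

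Two questions remain open. First, for $m\ge3$ we do not know whether $\gamma_m$ is attained. The GF(4) construction does not carry over directly. For $m=3$ in the limit of high rate, matching the Tornado profile leads to $4\Phi(4u)-6\Phi(6u)+3\Phi(7u)=e^{-u}$. The formal series solution has coefficient $-3/16$ at $e^{-7t/16}$, so one would expect the variable degrees to change as well.

Second, we have not estimated the constant in Theorem 4.4. It may be small, and the theorem is consistent with good designs that use concentrated check degrees at moderate gaps. It would be interesting to know the exact fraction of capacity that check-regular ensembles over GF(4) can reach.

# References

[1] I. Andriyanova and A. Graell i Amat, "Threshold saturation for nonbinary SC-LDPC codes on the binary erasure channel," arXiv:1311.2003.

[2] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: model and erasure channel properties," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

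[3] M. C. Davey and D. J. C. MacKay, "Low-density parity check codes over GF(q)," *IEEE Commun. Lett.*, vol. 2, 1998.

[4] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[5] S. Kudekar and R. Urbanke, "Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation," arXiv:2612.39978.

[6] S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, "Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels," arXiv:1309.7543.

[7] M. Luby, M. Mitzenmacher, A. Shokrollahi, and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[8] V. Rathi and R. Urbanke, "Density evolution, thresholds and the stability condition for non-binary LDPC codes," *IEE Proc. Commun.*, vol. 152, 2005; arXiv:cs/0511100.

[9] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

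[10] V. Savin, "Non binary LDPC codes over the binary erasure channel: density evolution analysis," arXiv:0810.4404.

[11] A. Shokrollahi, "New sequences of linear time erasure codes approaching the channel capacity," *Proc. AAECC-13*, LNCS 1719, 1999.
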